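\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.7in,columnsep=0.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Symmetry Proof of the Limits for Linear Prediction\\ with Graph-Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the lower bounds of Barik, Honorio and Tawarmalani~\cite{bht} for recovering a sparse vector in the weighted graph model. The data in their setting have at most $s+1$ possible distributions, where $s$ is the sparsity. Both the noiseless and the noisy theorem follow from this fact, for the original ensembles and designs, without Fano's inequality or a count of supports. A separate elementary argument gives the same rate when the design matrix is also observed.
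\end{abstract}

\section{Introduction}
Structure in the support of a sparse vector makes the vector easier to estimate. Baraniuk and others~\cite{bcdh} showed that if the support belongs to a known family $\M$ of $s$-element sets, then $O(s+\log|\M|)$ random linear measurements suffice. Hegde and others~\cite{his} described many useful families through a weighted graph and gave a fast recovery algorithm for them.

Barik and others~\cite{bht} proved lower bounds for this model, for procedures that see the outputs but not the design matrix. Their proof counts the supports of a specially built graph, bounds a mutual information by pairwise Kullback--Leibler divergences, and applies Fano's inequality and a chi-square tail bound. Barik and Honorio~\cite{bh} later followed a similar plan with the design observed, losing a factor of $\log s$ for regression. We know of no other proofs.

We replace these steps by one observation: permuting the columns of an i.i.d.\ matrix does not change its law. The idea that a hidden random matrix conceals the signal is familiar from encryption by compressed sensing, where Gaussian measurements are known to reveal only the norm~\cite{bbm,cmprs}. Our contribution is to note that its permutation form implies both main theorems of~\cite{bht}, on every model with at least two supports.

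The proof also shows that, with the design hidden, recovery fails however many samples are taken. A comparison with the algorithm of~\cite{his} therefore needs a bound with the design observed. We add such a bound, with no logarithmic loss. The proof of the theorems of~\cite{bht} does not depend on this addition.

Sections~\ref{sec:model} and~\ref{sec:wgm} fix the observation model and the sparsity model. Section~\ref{sec:results} contains the short proof, followed by the results for an observed design. Section~\ref{sec:examples} treats trees and blocks, and Section~\ref{sec:conclusion} concludes. The appendix concerns only the observed design.

\section{Linear Prediction Model}
\label{sec:model}
An unknown $s$-sparse vector $\bar\beta\in\R^d$ produces the outputs
\begin{equation}
\label{eq:model}
z=f(y),\qquad y=X\bar\beta+e .
\end{equation}
Here $f:\R^n\to\R^n$ is a fixed measurable map. The signal $\bar\beta$, the design $X\in\R^{n\times d}$ and the noise $e\in\R^n$ are independent. A \emph{procedure} computes an estimate $\hat\beta\in\R^d$ from the data, possibly using an independent random seed. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[d]=\{1,\dots,d\}$.

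Except where we say that the design is observed, the data consist of $z$ alone. This is the setting of~\cite{bht}, whose proofs use the Markov chain $\bar\beta\to y\to z\to\hat\beta$. It is confirmed explicitly in~\cite[Sections 1 and 2.3]{bh}.

\subsection{Linear Regression}
Regression is the case $f(y)=y$. It shows that the convention on the data is essential to~\cite{bht}. If $e=0$ and a Gaussian design were observed, a single sample would almost surely identify any member of a finite ensemble.

\subsection{Classification}
Classification is the case where $f$ takes the sign of each coordinate. All our lower bounds hold for every $f$, so this case needs no separate treatment.

\section{Weighted Graph Model (WGM)}
\label{sec:wgm}
Let $G$ be a graph on $[d]$ with positive integer edge weights. Its \emph{weight-degree} $\rho=\rho(G)$ is the largest number of edges of equal weight that meet at one vertex.

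\begin{defn}[\cite{his}]
The $(G,s,g,B)$-WGM is the family $\M$ of vertex sets of those forests in $G$ that have $s$ vertices, $g$ components and total weight at most $B$.
\end{defn}

For regression, Hegde and others~\cite[Theorem 3]{his} achieve $\|\bar\beta-\hat\beta\|\le C\|e\|$, with $C$ an absolute constant, from $O(U)$ Gaussian measurements, where
\[
U=s\log\frac{\rho B}{s}+g\log\frac dg .
\]
We use their result only for comparison. The rate in~\cite{bht} is
\[
\Lambda=(s-g)\log\frac{\rho Bg}{(s-g)^2}+g\log\frac dg+s\log2 .
\]
Theorems 2 and 3 of~\cite{bht} assert that, for some WGM and some set of values for the nonzero entries, every procedure given $n\in o(\Lambda)$ samples of a uniformly drawn signal satisfies
\begin{equation}
\label{eq:goal1}
\Prob(\hat\beta\ne\bar\beta)\ge\tfrac12
\end{equation}
when $e=0$, and, respectively,
\begin{equation}
\label{eq:goal2}
\Prob(\|\bar\beta-\hat\beta\|\ge C\|e\|)\ge\tfrac1{10}\quad(0<C\le C_0)
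\end{equation}
when $e\sim\mathcal N(0,\sigma^2I_n)$. The numbers $\sigma,C_0>0$ are given in advance.

Put $D=\rho B/(2(s-g))$. Call the parameters \emph{admissible} if $1\le g<s<d$, both $\rho/2$ and $B/(s-g)$ are positive integers, and $d\ge g(2D+1)$. This includes all parameters allowed by the construction in~\cite{bht}.

We will only need a WGM with two supports, and one exists for all admissible parameters. Let $G_\rho$ be the complete graph on $[d]$ with weights
\[
w(i,j)=\lceil 2|i-j|/\rho\rceil .
\]
Its weight-degree is $\rho$, since $d>\rho$. Any $s$ consecutive vertices form a support: take the path through them, whose edges have weight $1$, and delete $g-1$ edges. As $d>s$, we have $|\M|\ge2$.

\section{Main Results}
\label{sec:results}
Let $\M$ be any nonempty family of $s$-element subsets of $[d]$, and let $a\ne b$ be nonzero reals. Define the ensemble
\[
\F=\{\beta\in\{0,a,b\}^d:\ \operatorname{supp}\beta\in\M\},
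\]
which has $2^s|\M|$ elements.

\begin{lemma}
\label{lem:sym}
Let $\bar\beta$ be uniform on $\F$ and let $X$ have i.i.d.\ entries. For every $n$, every noise law and every procedure,
\[
\Prob(\hat\beta=\bar\beta)\le\frac{s+1}{|\F|}\le\frac1{|\M|}.
\]
\end{lemma}

\begin{proof}
Let $\F_k$ consist of the vectors in $\F$ with exactly $k$ entries equal to $a$. Any two of them differ by a permutation of coordinates, and permuting the columns of $X$ preserves its law. Hence $X\beta+e$ has the same law for all $\beta\in\F_k$. The estimate therefore has the same law $Q_k$ under all these signals, and
\[
\Prob(\hat\beta=\bar\beta)=\frac1{|\F|}\sum_{k=0}^s\sum_{\beta\in\F_k}Q_k(\{\beta\})\le\frac{s+1}{|\F|}.
\]
Finally, $s+1\le2^s$.
\end{proof}

\subsection{Noiseless Case}
\begin{thm}
\label{thm:noiseless}
Let $|\M|\ge2$, let $\bar\beta$ be uniform on $\F$, let $X$ have i.i.d.\ entries, and let $e=0$. For every $n$, every procedure has $\Prob(\hat\beta\ne\bar\beta)\ge\frac12$.
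\end{thm}

\begin{proof}
The bound in Lemma~\ref{lem:sym} is at most $\frac12$.
\end{proof}

\subsection{Noisy Case}
With noise, we space the signals apart and round the estimate.

\begin{thm}
\label{thm:noisy}
Let $n\ge1$ and $\delta=4C_0\sigma\sqrt n$, and choose $a,b$ with $|a-b|\ge\delta$ and $|a|,|b|\ge\delta/\sqrt2$. Let $|\M|\ge2$, let $\bar\beta$ be uniform on $\F$, let $X$ have i.i.d.\ entries, and let $e\sim\mathcal N(0,\sigma^2I_n)$. Every procedure has
\[
\Prob(\|\bar\beta-\hat\beta\|\ge C\|e\|)\ge\tfrac14\quad(0<C\le C_0).
\]
\end{thm}

\begin{proof}
As in~\cite{bht}, distinct members of $\F$ are at distance at least $\delta$. Indeed, if their supports agree, some coordinate differs by $|a-b|$. Otherwise each has a nonzero coordinate where the other vanishes.

Round $\hat\beta$ to a nearest member of $\F$. By Lemma~\ref{lem:sym}, the result differs from $\bar\beta$ with probability at least $\frac12$, and in that event $\|\bar\beta-\hat\beta\|\ge\delta/2$. Since $\E\|e\|^2=n\sigma^2$, Markov's inequality gives $\Prob(C\|e\|>\delta/2)\le\frac14$. The probability in the theorem is thus at least $\frac12-\frac14$.
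\end{proof}

Taking $\M$ to be the $(G_\rho,s,g,B)$-WGM gives \eqref{eq:goal1} and \eqref{eq:goal2} for every $n$, and in particular for $n\in o(\Lambda)$. This completes the proof of both theorems of~\cite{bht}.

\begin{remark}
The particular choices of~\cite{bht} are covered too. Their graph has at least two supports. Their noiseless proof takes $a,b=\pm1$ and i.i.d.\ $\mathcal N(\frac1{s\sqrt2},\frac1s)$ entries. Their noisy proof takes i.i.d.\ $\mathcal N(0,1)$ entries, $a=\delta'/\sqrt2$ and $b=a+\delta'$, where $\delta'=C_0\sigma\sqrt{d/(1-\epsilon)}$. It has $n<d$ and $\frac{15}{16}<\epsilon<1$, so $\delta'\ge\delta$. We do not need their restriction that $\hat\beta$ lie in the ensemble.
\end{remark}

\subsection{Observed Design}
We now go beyond~\cite{bht} and give the procedure the pair $(X,z)$. The number of samples then matters, and we obtain a bound for every sparsity model.

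\begin{thm}
\label{thm:observed}
Let $\M$ be a nonempty family of $s$-element subsets of $[d]$, put $N=2^s|\M|$, and let the design be observed.
\begin{enumerate}
\item[(i)] Let $e=0$, let $X$ have i.i.d.\ $\mathrm{Bernoulli}(1/s)$ entries, and let $\bar\beta$ be uniform on $\F$ with $a,b=\pm1$. Every procedure has
\[
\Prob(\hat\beta\ne\bar\beta)\ge\tfrac34-64^n/N .
\]
\item[(ii)] Let $e\sim\mathcal N(0,\sigma^2I_n)$ and suppose $\E\|Xv\|^2\le\|v\|^2$ for all $v$, as holds for i.i.d.\ $\mathcal N(0,1/n)$ entries. There are $N$ vectors with supports in $\M$ such that, if $\bar\beta$ is uniform on them, every procedure has
\[
\Prob(\|\bar\beta-\hat\beta\|\ge C\|e\|)\ge\frac12-\frac{(4+88C_0)^n}{N^{1/4}}
\]
for $0<C\le C_0$.
\end{enumerate}
\end{thm}

\begin{prop}
\label{prop:count}
For admissible parameters, the $(G_\rho,s,g,B)$-WGM has $\log N\ge\Lambda/3$. If $d\ge sD$, then also $\log N\ge U/3$.
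\end{prop}

Both are proved in the appendix. For fixed $C_0$, they show that \eqref{eq:goal1} and \eqref{eq:goal2} hold for $n\in o(\Lambda)$ even when the design is observed. For $d\ge sD$, part (ii) matches the order $U$ of~\cite{his}. This can exceed $\Lambda$: if $g=1$, $B=s-1$, $\rho=2(s-1)$ and $d=s^2$, then $\Lambda=O(s)$ while $U=\Theta(s\log s)$.

We avoid the logarithmic loss of~\cite{bh} by choosing different hard instances. Part (i) uses a sparse design, as in group testing~\cite{as}. In part (ii) the magnitudes of the entries depend on the support, whereas~\cite{bh} uses two fixed values. For unstructured sparsity, lower bounds of the optimal order for stable recovery are well known~\cite{dipw,pw}.

\section{Specific Examples}
\label{sec:examples}
Theorems~\ref{thm:noiseless} and~\ref{thm:noisy} apply unchanged to the two models below, provided there are at least two supports. Theorem~\ref{thm:observed} needs only a lower bound on $N$. We keep $C_0$ fixed.

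\subsection{Tree-structured sparsity model}
The supports are the $s$-vertex subtrees of a binary tree that contain its root~\cite{bcdh}. Since $N\ge2^s$, we obtain the following.

\begin{cor}
For the tree model, in the settings of Theorem~\ref{thm:observed}, the bounds \eqref{eq:goal1} and \eqref{eq:goal2} hold when $n\in o(s)$.
\end{cor}

\subsection{Block sparsity model}
The coordinates form $L$ blocks of size $J$, and a support is a union of $K$ blocks~\cite{bcdh}. Then $N=2^{JK}\binom LK\ge2^{JK}(L/K)^K$. Hence $\Omega(JK+K\log\frac LK)$ samples are necessary in the settings of Theorem~\ref{thm:observed}, which is the order of the upper bound in~\cite{bcdh}.

\section{Concluding Remarks}
\label{sec:conclusion}
The theorems of~\cite{bht} follow from the symmetry of the design, together with Markov's inequality in the noisy case. The graph has only to supply two supports. Its finer structure enters once the design is observed, through the lower bound $\Omega(s+\log|\M|)$.

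\section{APPENDIX}

\section*{Proof of Theorem~\ref{thm:observed}}
Part (ii) needs an ensemble of which every small ball contains only a small part. We build it from the Shannon code lengths~\cite{ct} of the successive elements of a support. A related way of measuring $\log|\M|$ for an arbitrary family, by random weights, is due to Barvinok and Samorodnitsky~\cite{bs}.

\begin{lemma}
\label{lem:spread}
There are $N$ unit vectors with supports in $\M$ such that every closed ball of radius $\frac1{11}$ contains at most $N^{3/4}$ of them.
\end{lemma}

\begin{proof}
Write each signed support as a word $\omega$ with letters $\omega_j=(i_j,\varepsilon_j)$, where $i_1<\dots<i_s$ and $\varepsilon_j=\pm1$. There are $N$ words. Among those beginning with $\omega_1,\dots,\omega_{j-1}$, let $p_j(\omega)$ be the fraction that continue with $\omega_j$. Then $\prod_jp_j(\omega)=1/N$. Also $p_j(\omega)\le\frac12$, because the two signs occur equally often. Define $u(\omega)\in\R^d$ by
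\[
u(\omega)_{i_j}=\varepsilon_j\sqrt{\log(1/p_j(\omega))},
\]
with zeros elsewhere. These $N$ vectors are distinct, and each has squared norm $\log N$.

Fix a word $\omega'$. For any word $\omega$, let $J$ be the set of positions $j$ such that $\omega_j$ occurs nowhere in $\omega'$, and put $\pi(\omega)=\prod_{j\in J}p_j(\omega)$. For $j\in J$, coordinate $i_j$ of $u(\omega')$ is zero or has sign $-\varepsilon_j$. Hence
\begin{equation}
\label{eq:dist}
\|u(\omega)-u(\omega')\|^2\ge\log(1/\pi(\omega)).
\end{equation}

Group the words by $J$ and by the set of letters they share with $\omega'$. There are at most $\binom st^2$ groups with $|J|=t$. Within a group the letters outside $J$ are prescribed, since indices increase along a word. Generate a word from left to right by writing the prescribed letter when $j\notin J$ and sampling the next letter according to $p_j$ when $j\in J$. Abort if the current prefix begins no word. Each $\omega$ in the group is produced with probability $\pi(\omega)$, so $\pi$ sums to at most $1$ over the group. Since also $\pi(\omega)\le2^{-t}$ there,
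\begin{align*}
\sum_\omega\pi(\omega)^7&\le\sum_{t=0}^s\binom st^2 64^{-t}\le\Big(\sum_{t=0}^s\binom st8^{-t}\Big)^2\\
&=(81/64)^s\le2^{s/2}\le N^{1/2}.
\end{align*}

Put $v(\omega)=u(\omega)/\sqrt{\log N}$. If a ball of radius $\frac1{11}$ contains both $v(\omega')$ and $v(\omega)$, then \eqref{eq:dist} gives $\pi(\omega)^7\ge N^{-28/121}\ge N^{-1/4}$. At most $N^{3/4}$ words can satisfy this.
\end{proof}

The rest is a classical volume argument for the outputs of a channel~\cite{ct}. Counting the signals in a ball in place of building a packing follows Duchi and Wainwright~\cite{dw}. For another converse in compressed sensing that avoids Fano's inequality, see~\cite{vj}.

\begin{proof}[Proof of Theorem~\ref{thm:observed}]
By conditioning on the seed, we may assume that the procedure is deterministic.

(i) The vector $y$ has integer entries and $\E\|y\|_1\le n$, so $\Prob(\|y\|_1>4n)\le\frac14$. At most $2^n\binom{5n}n\le64^n$ integer vectors have $\ell_1$-norm at most $4n$. For fixed $X$, each of them yields one estimate. Thus $\Prob(\hat\beta=\bar\beta)\le\frac14+64^n/N$.

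(ii) Put $r=2C_0\sigma\sqrt n$ and $\tau=2\sigma(1+22C_0)$. Take the vectors of Lemma~\ref{lem:spread} multiplied by $11r$, so that a ball of radius $r$ contains at most $N^{3/4}$ signals. We have $\E\|y\|^2\le121r^2+n\sigma^2\le n\tau^2/4$. By Markov's inequality, each of the events $\|y\|^2>n\tau^2$ and $C\|e\|>r$ has probability at most $\frac14$.

Let $\phi_t$ be the density of $\mathcal N(0,t^2I_n)$ and put $\kappa=2\tau/\sigma=4+88C_0$. Whenever $\|y\|^2\le n\tau^2$,
\[
\phi_\sigma(y-X\beta)\le\phi_\sigma(0)\le\kappa^n\phi_\tau(y),
\]
because $\exp(1/2)<2$. For every fixed $X$ it follows that
\begin{align*}
&\Prob\big(\|\bar\beta-\hat\beta\|\le r,\ \|y\|^2\le n\tau^2\mid X\big)\\
&\quad\le\frac{\kappa^n}N\int\#\{\beta:\|\beta-\hat\beta(X,f(y))\|\le r\}\,\phi_\tau(y)\,dy\\
&\quad\le\kappa^nN^{-1/4}.
\end{align*}
Outside this event and the previous two, $\|\bar\beta-\hat\beta\|>r\ge C\|e\|$.
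\end{proof}

\section*{Proof of Proposition~\ref{prop:count}}
\begin{proof}
Put $m=\lfloor d/s\rfloor$ and $q=\min(m,D)$. Fix a $g$-element set $T\subseteq[s]$ containing $1$. Choose $x_j\in[m]$ for $j\in T$ and $x_j\in[q]$ for $j\notin T$, and set $i_j=x_1+\dots+x_j\in[d]$. Joining $i_{j-1}$ to $i_j$ for each $j\notin T$ gives $g$ paths. They have $s-g$ edges in all, each of weight at most $2D/\rho=B/(s-g)$. Different choices give different vertex sets, so
\[
|\M|\ge m^gq^{s-g}.
\]

We have $2Dg\le d\le2sm$ and $2Dg\le2sD$, hence $2Dg\le2sq$. Also $(\frac sg)^g(\frac s{s-g})^{s-g}\le2^s$, since binary entropy is at most $\log2$. Therefore
\begin{align*}
\exp\Lambda&=2^s\Big(\frac dg\Big)^g\Big(\frac{2Dg}{s-g}\Big)^{s-g}\\
&\le2^s\Big(\frac{2sm}g\Big)^g\Big(\frac{2sq}{s-g}\Big)^{s-g}\le8^s|\M|\le N^3 .
\end{align*}
If $d\ge sD$, then $m\ge q=D$ and $(\rho B/s)^s\le(2D)^s\le N$. Moreover $(d/g)^g\le(2m)^g(s/g)^g\le4^sm^g\le N^2$. Multiplying these gives $\exp U\le N^3$.
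\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{as} G.~Atia and V.~Saligrama. Boolean compressed sensing and noisy group testing. \emph{IEEE Trans. Inf. Theory}, 2012.

\bibitem{bcdh} R.~Baraniuk, V.~Cevher, M.~Duarte and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inf. Theory}, 56(4):1982--2001, 2010.

\bibitem{bh} A.~Barik and J.~Honorio. Information theoretic limits for standard and one-bit compressed sensing with graph-structured sparsity. arXiv:1811.06635, 2018.

\bibitem{bht} A.~Barik, J.~Honorio and M.~Tawarmalani. Information theoretic limits for linear prediction with graph-structured sparsity. \emph{ISIT}, 2017. arXiv:1701.07895.

\bibitem{bs} A.~Barvinok and A.~Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. arXiv:math/0302177, 2003.

\bibitem{bbm} T.~Bianchi, V.~Bioglio and E.~Magli. Analysis of one-time random projections for privacy preserving compressed sensing. \emph{IEEE Trans. Inf. Forensics Security}, 2016.

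\bibitem{cmprs} V.~Cambareri, M.~Mangia, F.~Pareschi, R.~Rovatti and G.~Setti. Low-complexity multiclass encryption by compressed sensing. \emph{IEEE Trans. Signal Process.}, 2015.

\bibitem{ct} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{dipw} K.~Do Ba, P.~Indyk, E.~Price and D.~Woodruff. Lower bounds for sparse recovery. \emph{SODA}, 2010.

\bibitem{dw} J.~Duchi and M.~Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

\bibitem{his} C.~Hegde, P.~Indyk and L.~Schmidt. A nearly-linear time framework for graph-structured sparsity. \emph{ICML}, 2015.

\bibitem{pw} E.~Price and D.~Woodruff. $(1+\epsilon)$-approximate sparse recovery. arXiv:1110.4414, 2011.

\bibitem{vj} R.~Venkataramanan and O.~Johnson. A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. arXiv:1706.04410, 2017.
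\end{thebibliography}

\end{document}
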